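\documentclass[final,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{pf}{Proof}
\newcommand{\A}{{\bf A}}
\newcommand{\bb}{{\bf b}}
\newcommand{\cc}{{\bf c}}
\newcommand{\x}{{\bf x}}
\newcommand{\vv}{{\bf v}}
\newcommand{\w}{{\bf w}}
\newcommand{\e}{{\bf e}}
\newcommand{\I}{{\bf I}}
\newcommand{\0}{{\bf 0}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Glp}{G^{\rm LP}}
\newcommand{\Giso}{G^{\rm iso}(k,s)}
\newcommand{\GL}{{\rm GL}}
\newcommand{\SL}{{\rm SL}}
\newcommand{\Aut}{{\rm Aut}}
\newcommand{\Out}{{\rm Out}}
\newcommand{\Row}{{\rm Row}}

\begin{document}
\begin{frontmatter}
\title{The number of equality constraints needed to display the symmetry group of an LP, with an application to orthogonal arrays}
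\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A formulation of a linear program (LP) displays a symmetry if that symmetry fixes its objective vector and permutes its constraints. Geyer, Bulutoglu, and Ryan [Discrete Optimization 32 (2019), 93-119] showed that equality constraints can hide symmetries, and they exposed those of an orthogonal array LP by appending redundant equalities. We determine how many equalities such a repair can take. Let $\rho(m)$ be the least number of equalities that suffices to display the whole symmetry group of every rational LP in equality form with $m$ independent equalities. We prove that $\rho(m)=\kappa_a+\rho(m-2^a)$ for all sufficiently large $m$, where $a=\lfloor\log_2m\rfloor$ and $\kappa_a=(2+2)(2^2+2)\cdots(2^a+2)$ is the kissing number of the Barnes--Wall lattice of dimension $2^a$. Hence $\rho(m)=m^{(1/2+o(1))\log_2m}$. Equivalently, this is the sharp bound for the size of a smallest invariant spanning set of a finite subgroup of $\GL_m(\QQ)$. The upper bound uses the classification of finite simple groups. We also find smallest formulations that display the isomorphism operations on orthogonal arrays with a given strength, a given number of symbols, and sufficiently many columns.
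\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Consider a linear program (LP) of the form
\begin{equation}\label{eqn:LP}
\begin{array}{rl}
\min & \cc^{\top}\x\\
\mbox{s.t.} & \A\x=\bb,\quad \x\geq\0,
\end{array}
\end{equation}
with rational data, $n$ variables, and ${\rm rank}(\A)=m$. An LP with non-negative variables takes this form once slack variables are added. We always assume that some feasible point has only positive entries. A feasible LP acquires this property when the variables that vanish on its whole feasible set are deleted.

The {\em symmetry group} $\Glp$ of LP~(\ref{eqn:LP}) consists of the permutations of the variables that preserve the feasible set and the objective value at each feasible point. When LP~(\ref{eqn:LP}) is the relaxation of an integer program, branch-and-bound with isomorphism pruning can exploit this group~\cite{Margot2007}. However, the usual detection methods~\cite{Margot2010} find only the symmetries that are visible in the constraints as written.

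\begin{defn}
A {\em formulation} of LP~(\ref{eqn:LP}) is a rational triple $(\A',\bb',\cc')$ that defines, in the same variables, the same feasible set and the same objective values on it. The formulation {\em displays} a group $G\leq\Glp$ if each element of $G$ fixes $\cc'$ and permutes the rows of $[\A'\,|\,\bb']$, i.e., if $G$ lies in its formulation symmetry group.
\end{defn}

Geyer, Bulutoglu, and Ryan~\cite{GBR} studied the symmetries that a formulation with equalities fails to display. Their application to orthogonal arrays (OAs) shows that redundancy can be useful here. The formulation of~\cite{BM} has linearly dependent equalities and displays all isomorphism operations~\cite{GBRo}, while the independent system that replaces it in~\cite{GBR} displays a smaller group. To display the larger group of OD-equivalence operations, they take a formulation from~\cite{AB} and list all but one of its equalities twice, with opposite signs. This leads us to ask how much redundancy can be needed in general.

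\begin{defn}
For an LP $L$ of form~(\ref{eqn:LP}), let $\rho(L)$ be the least number of equalities in a formulation of $L$ that displays $\Glp$. Let $\rho(m)$ be the supremum of $\rho(L)$ over all such $L$ with ${\rm rank}(\A)=m$.
\end{defn}

Two upper bounds follow from known results. By Lemma~1 in~\cite{GBR}, $\Glp$ permutes the rows of the orthogonal projection matrix onto the row space of $\A$. So $\rho(L)\leq n$, but $n$ is not bounded in terms of $m$. Also, a finite rational matrix group preserves a lattice and an inner product. It therefore permutes the at most $2(2^m-1)$ lattice vectors that define facets of the Voronoi cell, and this gives $\rho(m)\leq2(2^m-1)$.

The closest problem that we know of in the literature is that of the {\em symmetric rank} of a lattice, the least size of an invariant set that generates it over $\mathbb{Z}$~\cite{Heath,MacDonald}. There, exponential size is unavoidable: the lattice $\mathbb{Z}^m+\mathbb{Z}(\frac12,\ldots,\frac12)$ under sign changes needs $2^m$ vectors. Equality constraints only have to span over $\QQ$, and the answer turns out to be quite different. Sharp bounds are also known, in large dimension, for the orders of finite rational matrix groups~\cite{Friedland} and for Jordan's theorem~\cite{Collins}. We use the kind of reduction to primitive groups found in that literature. The extremal groups there are essentially symmetric groups and groups of signed permutations, which are cheap to display.

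In Section~\ref{sec:span}, we translate the question into one about finite matrix groups and state the main result. It says that, for all large $m$ and $a=\lfloor\log_2m\rfloor$,
$$\rho(m)=\kappa_a+\rho(m-2^a),\qquad\text{where}\quad\kappa_a=\prod_{i=1}^a(2^i+2).$$
The numbers $\kappa_1,\kappa_2,\ldots=4,\,24,\,240,\,4320,\,146880,\ldots$ are the kissing numbers of the Barnes--Wall lattices~\cite{BW}. In Section~\ref{sec:lower}, we obtain the lower bound from the Clifford groups attached to these lattices. In Section~\ref{sec:lines}, we find short orbits of lines for finite complex linear groups, and in Section~\ref{sec:rational} we deduce the matching upper bound. In Section~\ref{sec:OA}, we find smallest symmetric formulations of the OA defining LP. In Section~\ref{sec:conclusion}, we discuss what remains open.

Throughout the paper, logarithms are to base $2$, $Z_r$ is the cyclic group of order $r$, and $\circ$ denotes a central product. A module is {\em homogeneous} if it is a direct sum of isomorphic irreducible modules. An irreducible module is {\em primitive} if it is not a direct sum of two or more non-zero subspaces that the group permutes. By Clifford's theorem, a primitive module is homogeneous under each normal subgroup.

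\section{Redundant equalities and invariant spanning sets}\label{sec:span}
The following theorem is our main result. Its proof is completed in Section~\ref{sec:rational}.

\begin{thm}\label{thm:main}
There is an $a_0$ such that, whenever $a\geq a_0$ and $2^a\leq m<2^{a+1}$,
$$\rho(m)=\kappa_a+\rho(m-2^a),$$
where $\rho(0)=0$. Consequently, if $m=\sum_i2^{a_i}$ is the binary expansion of $m\geq2$, then
$$\rho(m)=\sum_i\kappa_{a_i}+O(1)\qquad\text{and}\qquad\log\rho(m)=\tfrac12(\log m)^2+O(\log m).$$
\end{thm}

For a finite group $G$ acting linearly on a rational vector space $V$, let $\sigma(G,V)$ be the least size of a $G$-invariant subset that spans $V$. Let $\Row(\A)$ be the rational row space of $\A$.

\begin{lem}\label{lem:translate}
Let $G$ be a subgroup of the symmetry group of LP~(\ref{eqn:LP}). Then $G$ preserves $\Row(\A)$, and the least number of equalities in a formulation that displays $G$ is $\sigma(G,\Row(\A))$.
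\end{lem}
\begin{pf}
Since there is a positive feasible point, the differences of feasible points span the null space of $\A'$ for every formulation $(\A',\bb',\cc')$. Hence $\Row(\A')=\Row(\A)$, and $G$ preserves this space. If the formulation displays $G$, then the rows of $\A'$ form an invariant spanning set.

Conversely, let $X$ be an invariant spanning set and $\x_0$ be a rational feasible point. The equalities $\vv^{\top}\x=\vv^{\top}\x_0$ for $\vv\in X$ are equivalent to $\A\x=\bb$. Each $g\in G$ permutes them, because $g(\vv)^{\top}\x_0=\vv^{\top}g^{-1}(\x_0)=\vv^{\top}\x_0$. The average of the vectors $g(\cc)$ is fixed by $G$ and gives the same objective values as $\cc$ on the feasible set.\qed
\end{pf}

\begin{lem}\label{lem:groups}
The number $\rho(m)$ is the maximum of $\sigma(G,\QQ^m)$ over all finite $G\leq\GL_m(\QQ)$. Moreover, $\rho(m_1+m_2)\geq\rho(m_1)+\rho(m_2)$.
\end{lem}
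\begin{pf}
By Minkowski's theorem, the order of a finite subgroup of $\GL_m(\QQ)$ is bounded in terms of $m$. So the maximum exists, and by Lemma~\ref{lem:translate} it is at least $\rho(m)$. Let $G$ attain it on $V=\QQ^m$. Enlarging $G$ cannot decrease $\sigma$, so we may assume $-\I\in G$. Choose a finite invariant spanning set $Y$ of the dual space of $V$. Let $L$ have a variable $x_y\geq0$ for each $y\in Y$, the objective function $0$, and the constraints $\sum_{y\in Y}x_yy=\0$. Since $Y=-Y$, the all ones vector is feasible. The group $G$ permutes $Y$ and thereby acts as a group of symmetries of $L$. The row space $\{(y(\vv))_{y\in Y}\ |\ \vv\in V\}$ is isomorphic to $V$ as a $G$-module. Hence $\rho(L)\geq\sigma(G,V)$.

For $i=1,2$, let $G_i$ attain the maximum on $V_i=\QQ^{m_i}$ and contain $-\I$. Let $X$ be an invariant spanning set for $G_1\times G_2$ on $V_1\oplus V_2$. The non-zero projections of $X$ to $V_i$ form an invariant spanning set $X_i$. Each orbit in $X$ is a product $O_1\times O_2$ of orbits. Since an orbit other than $\{\0\}$ has at least two elements, $O_1\times O_2$ contributes at most $|O_1||O_2|$ to $|X_1|+|X_2|$. Thus $|X|\geq|X_1|+|X_2|$.\qed
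\end{pf}

\begin{rem}
If proportional equalities are regarded as the same constraint, then the counts change by a factor of at most $2$, as a finite group acts on a rational line by $\pm1$. Rationality of the data is essential. If $\bb=\0$, $\cc=\0$, and the columns of $\A$ are the vertices of a regular $n$-gon centered at the origin, then $m=2$ and $n$ equalities are needed.
\end{rem}

\section{A lower bound from the Clifford groups}\label{sec:lower}
We first record some standard facts about the extraspecial groups $2^{1+2b}_{\pm}$. Let $V$ be a rational space of dimension $m$, and let $b\geq2$. Call $N\leq\GL(V)$ a {\em Pauli group of width $b$} if it is isomorphic to $2^{1+2b}_+$, $Z_4\circ2^{1+2b}_+$, or $2^{1+2b}_-$, and its central involution is $-\I$. Let $\TT(N)$ be the set of subgroups of $N$ that are maximal subject to not containing $-\I$. Write $V^T$ for the fixed space of a subgroup $T$.

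\begin{lem}\label{lem:pauli}
Let $N$ be a Pauli group of width $b$ and $T\in\TT(N)$. Then $\dim V^T=m/|T|$, and
$$\begin{array}{c|ccc}
N&|T|&|\TT(N)|&C_N(T)/T\\ \hline
2^{1+2b}_+&2^b&\kappa_b&Z_2\\
Z_4\circ2^{1+2b}_+&2^b&\kappa_{b+1}/4&Z_4\\
2^{1+2b}_-&2^{b-1}&\kappa_{b+1}/24&Q_8
\end{array}$$
\end{lem}
\begin{pf}
All squares and commutators in $N$ are $\pm\I$. Commutators define a non-degenerate alternating form on $N/Z(N)\cong\FF_2^{2b}$, and in the two extraspecial cases squares define a quadratic form. So $T$ is elementary abelian and maps isomorphically onto a maximal totally singular subspace (totally isotropic in the second case). These subspaces have dimensions $b$, $b$, and $b-1$, and their numbers are
$$\prod_{i=0}^{b-1}(2^i+1),\qquad\prod_{i=1}^{b}(2^i+1),\qquad\prod_{i=2}^{b}(2^i+1).$$
Such a subspace of dimension $j$ is the image of exactly $2^j$ members of $\TT(N)$. This gives the values of $|T|$ and $|\TT(N)|$. The group $C_N(T)$ is the preimage of the orthogonal complement of the subspace, which gives the last column. Each non-identity $g\in T$ is non-central, so it is conjugate to $-g$ and has trace $0$. Hence $\dim V^T=m/|T|$.\qed
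\end{pf}

Index the standard basis $\{\e_u\}$ of $\mathbb{R}^{2^a}=(\mathbb{R}^2)^{\otimes a}$ by $u\in\FF_2^a$. The maps $\e_u\mapsto\pm(-1)^{u\cdot v}\e_{u+w}$ for $v,w\in\FF_2^a$ form a Pauli group $E_a\cong2^{1+2a}_+$. Its normalizer $\mathcal{C}_a$ in the orthogonal group is the {\em real Clifford group}. It is finite and induces the full group ${\rm O}^+_{2a}(2)$ on $E_a/Z(E_a)$. It is generated by the following matrices~\cite{NRS}.
\begin{enumerate}
\item The group $D_a$ of all matrices ${\rm diag}((-1)^{f(u)})$, where $f:\FF_2^a\to\FF_2$ has degree at most $2$.
\item The permutation matrices of the affine group ${\rm AGL}_a(2)$.
\item The matrices $h_1,\ldots,h_a$, where $h_i$ acts as $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ on the $i$th tensor factor.
\end{enumerate}
Each element of $\mathcal{C}_a$ is rational or $\sqrt2$ times a rational matrix. So the rational elements form a subgroup $B_a$ of index $2$.

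\begin{thm}\label{thm:lower}
Let $a\geq4$. Then the orbit under $B_a$ of each non-zero $\vv\in\QQ^{2^a}$ has at least $\kappa_a$ elements. Hence $\rho(2^a)\geq\kappa_a$.
\end{thm}
\begin{pf}
We first find a vector in $\mathcal{C}_a\vv$ with no zero entry. Let $|\cdot|_2$ be the $2$-adic absolute value on $\QQ(\sqrt2)$. Choose $\w\in\mathcal{C}_a\vv$ and $u$ so that $|w_u|_2$ is as large as possible. If $u'$ differs from $u$ only in position $i$, then $(w_u+w_{u'})/\sqrt2$ is an entry of $h_i\w$. Thus
$$|w_u+w_{u'}|_2\leq|\sqrt2|_2\,|w_u|_2<|w_u|_2,$$
which forces $|w_{u'}|_2=|w_u|_2$. Repeating this step shows that no entry of $\w$ is zero. Since $B_a$ is normal in $\mathcal{C}_a$, we have $|B_a\vv|=|B_a\w|$.

The group $D_a$ acts freely on the vectors with no zero entry, and ${\rm AGL}_a(2)$ permutes its orbits. Also,
$$\kappa_a=2^{1+a+\binom a2}\prod_{i=1}^{a-1}(1+2^{-i})<3|D_a|.$$
So we are done if $D_a\w$ has at least three images under ${\rm AGL}_a(2)$. Otherwise ${\rm AGL}_a(2)$, which is perfect, fixes $D_a\w$. Then $\w$ is a multiple of $((-1)^{f(u)})_u$ for some $f:\FF_2^a\to\FF_2$ such that $f\circ g-f$ has degree at most $2$ for all $g\in{\rm AGL}_a(2)$. Translations show that $\deg f\leq3$. Permutations of the coordinates show that $f$ contains either all cubic monomials or none. In the first case, the substitution $u_1\mapsto u_1+u_2$ changes the coefficient of $u_2u_3u_4$. So $\deg f\leq2$, and $\w$ is a multiple of a vector in $D_ah_1\cdots h_a\e_0\subseteq\mathcal{C}_a\e_0$.

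The stabilizer of $\e_0$ in $E_a$ belongs to $\TT(E_a)$. The group $\mathcal{C}_a$ is transitive on $\TT(E_a)$, by Witt's theorem and because $E_a$ is transitive on the members with a given image in $E_a/Z(E_a)$. As $-\I\in\mathcal{C}_a$, Lemma~\ref{lem:pauli} gives $|\mathcal{C}_a\e_0|=2\kappa_a$. Hence $|B_a\w|\geq\kappa_a$. The last assertion follows from Lemma~\ref{lem:groups}.\qed
\end{pf}

\section{Short orbits of complex lines}\label{sec:lines}
Let a finite group $G$ act projectively on a non-zero complex vector space $U$, i.e., through a homomorphism to ${\rm PGL}(U)$. Let $\ell(G,U)$ be the least length of an orbit of $G$ on the one-dimensional subspaces (lines) of $U$. In this section, we prove the following theorem.

\begin{thm}\label{thm:lines}
There is a constant $\gamma\geq3$ for which the following hold, where $\Phi(z)=z^2/2+\gamma z$ and $\dim U=2^z$ with $z$ real.
\begin{enumerate}
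\item[(i)] $\log\ell(G,U)\leq\Phi(z)$.
\item[(ii)] Suppose that $G$ normalizes a finite irreducible group $N\leq\GL(U)$, and that $N$ is quasisimple or $N/Z(N)$ is elementary abelian of odd order. Then $\log\ell(G,U)\leq\Phi(z)-z^2/80$.
\end{enumerate}
\end{thm}

The first two lemmas are standard Clifford theory.

\begin{lem}\label{lem:tensor}
Let $G\leq\GL(U)$ be finite, and let $N_1,\ldots,N_r$ be pairwise commuting subgroups of $G$ that $G$ permutes by conjugation. Suppose that $U$ has $\nu$ homogeneous components under $N_1\cdots N_r$. Write one of them as $U_1\otimes\cdots\otimes U_r\otimes U_{r+1}$, where $U_j$ is an irreducible $N_j$-module for $j\leq r$ and $U_{r+1}$ is the multiplicity space. Then a subgroup $G_0$ of $G$ acts projectively on each $U_j$, normalizing the image of $N_j$ for $j\leq r$, and
$$\ell(G,U)\leq\nu\,r!\prod_{j=1}^{r+1}\ell(G_0,U_j).$$
\end{lem}
\begin{pf}
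Let $G_0$ consist of the elements that preserve the chosen component and normalize each $N_j$. Its index is at most $\nu\,r!$. For $g\in G_0$ and $j\leq r$, conjugation by $g$ preserves the isomorphism class of $U_j$. So it is induced by some $g_j\in\GL(U_j)$, which is unique up to a scalar by Schur's lemma. On the component, $(g_1\otimes\cdots\otimes g_r\otimes1)^{-1}g$ commutes with each $N_j$. Hence $g=g_1\otimes\cdots\otimes g_{r+1}$ there for some $g_{r+1}$. Now take the tensor product of lines from shortest orbits in the factors.\qed
\end{pf}

\begin{lem}\label{lem:heis}
Let $N\leq\GL(U)$ be finite and irreducible, with $N/Z(N)$ an elementary abelian $p$-group, and let $\dim U=2^z$. If $G$ normalizes $N$, then $\log\ell(G,U)\leq z^2/(2\log p)+3z$.
\end{lem}
\begin{pf}
Commutators define a non-degenerate alternating form on $N/Z(N)\cong\FF_p^{2b}$. Non-central elements have trace $0$, so $\dim U=p^b$. The preimage of a maximal totally isotropic subspace is abelian and has $p^b$ common eigenspaces, all of them lines. So $G$ permutes a set of at most $p^b\prod_{i=1}^b(p^i+1)\leq2^bp^{b(b+3)/2}$ lines. The bound follows from $z=b\log p$.\qed
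\end{pf}

The next lemma uses the classification of finite simple groups and the following consequences of the degree bounds of Landazuri and Seitz~\cite{LS}. See Chapter~5 of~\cite{KL} for these bounds and for the other facts about simple groups used below. With finitely many exceptions, a non-trivial irreducible complex projective representation of a simple group of Lie type over $\FF_q$ has degree at least $(q-1)/2$. If the group is classical and the dimension $d$ of its natural module is large, then the degree is at least
\begin{equation}\label{eqn:LS}
\begin{cases}(q^{d/2}-1)/2&\text{for symplectic groups with $q$ odd,}\\ q^{d-5}&\text{otherwise.}\end{cases}
\end{equation}
The device of restricting to an abelian unipotent radical also comes from~\cite{LS}.

\begin{lem}\label{lem:simple}
There is a constant $\gamma_1$ with the following property. Let $N\leq\GL(U)$ be finite, irreducible, and quasisimple, $S=N/Z(N)$, and $\dim U=2^z$. Then there are $y\in[z/2,z]$, a subgroup $H\leq N$, and a non-zero $H$-invariant subspace of dimension at most $2^{z-y}$ such that
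$$\log\big(|\Out(S)|\,|N:H|\big)\leq0.45y^2+\gamma_1y.$$
\end{lem}
\begin{pf}
Whenever $H$ preserves a line, we take $y=z$. Since $z\geq1$, any finite list of groups $S$ is handled by taking $H=Z(N)$ and enlarging $\gamma_1$. So assume that $S$ is alternating or of Lie type and has large order. In the first case $|\Out(S)|=2$. In the second, $|\Out(S)|=O(\log|S|)$, and the degree bounds give $\log|S|=O(z^2)$. It therefore suffices to achieve $\log|N:H|\leq0.45y^2+O(z)$.

{\em Alternating groups.} Let $S=A_r$. If $z\geq r^{2/3}$, then $\log|S|\leq r\log r\leq0.45z^2$, and $H=Z(N)$ works. Assume $z<r^{2/3}$. Faithful irreducible representations of the double cover of $A_r$ have degree at least $2^{r/4}$ for large $r$, so $N=A_r$. Then $U$ is a constituent of a Specht module $S^{\lambda}$ with $\dim S^{\lambda}\leq2^{z+1}$. We may assume that the first row of $\lambda$, of length $r-j$, is at least as long as the first column.

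Filling the antidiagonals of $\lambda$ one after another, each in any order, gives standard tableaux. So $\dim S^{\lambda}\geq2^{r-h}$, where $h$ is the number of non-empty antidiagonals. We have $h=u+v-1$ for some box $(u,v)$. If $u=1$ or $v=1$, then $h\leq r-j$. Otherwise $h\leq uv/2+1\leq r/2+1$. Hence $\min\{j,r/2-1\}\leq z+1$, and so $j\leq r^{2/3}+1$. In particular, $\lambda$ is not self-conjugate and $U=S^{\lambda}$. Counting the tableaux whose first row starts with $1,\ldots,j$ gives
$$2^z\geq\binom{r-j}{j}\geq r^{j/4}.$$
By the branching rule, $H=A_{r-j}$ fixes a non-zero vector, and $|N:H|\leq r^j\leq2^{4z}$.

{\em Groups of Lie type, apart from three families.} If $S$ is exceptional or $d$ is bounded, then $\log|S|=O(\log q)=O(z)$, and $H=Z(N)$ works. So let $S$ be classical in characteristic $p$ with $d$ large. The preimage in $N$ of a Sylow $p$-subgroup of $S$ is nilpotent. Its representations are monomial, so it has a subgroup $H$ of index at most $2^z$ that preserves a line. By the order formulas,
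\begin{equation}\label{eqn:sylow}
\log|N:H|\leq(\beta d^2+O(d))\log q+z,
\end{equation}
where $\beta=1/2$ for linear and unitary groups and $\beta=1/4$ for symplectic and orthogonal groups. By~(\ref{eqn:LS}), the right-hand side is at most $\alpha z^2/\log q+O(z)$, where $\alpha=1$ for symplectic groups with $q$ odd and $\alpha=\beta$ otherwise. We have $\alpha/\log q<0.45$ unless $S$ is ${\rm PSL}_d(2)$, ${\rm PSU}_d(2)$, or ${\rm PSp}_d(3)$.

{\em The three remaining families.} For large $d$, $N$ is a central quotient of $\SL_d(2)$, ${\rm SU}_d(2)$, or ${\rm Sp}_d(3)$, and it suffices to find $H$ in this group. Let $h=\lfloor d/2\rfloor$. The subgroup $\SL_{2h}(2)$, ${\rm SU}_{2h}(2)$, or ${\rm Sp}_{2h}(3)$ has index $2^{O(h)}$. In it, let $P$ be the stabilizer of an $h$-dimensional subspace, totally isotropic in the last two cases. The index of $P$ is $2^{h^2+O(h)}$ in the first two cases and $3^{h^2/2+O(h)}$ in the third.

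The unipotent radical $R$ of $P$ is the additive group of $h\times h$ matrices that are, respectively, arbitrary over $\FF_2$, Hermitian over $\FF_4$, or symmetric over $\FF_3$. The trace form identifies the characters of $R$ with matrices of the same kind. The group $P$ contains $\SL_h(2)\times\SL_h(2)$ acting on them by left and right multiplication in the first case, and $\SL_h(4)$ or $\SL_h(3)$ acting by congruence in the others. As $R$ is not central, some non-trivial character $\theta$ of $R$ occurs in $U$. Let $2^y$ be the length of its $P$-orbit. If the matrix $\theta$ is singular, then counting the images of its kernel (of both kernels in the first case) gives, respectively,
$$2^y\geq(2^h-1)^2,\qquad2^y\geq(4^h-1)/3,\qquad2^y\geq(3^h-1)/2.$$
If it is non-singular, then $2^y$ is at least $|\SL_h(2)|$, $|\SL_h(4)|/|{\rm GU}_h(2)|$, or $|\SL_h(3)|/|{\rm O}(\theta)|$, and these numbers are larger still. Thus $y\geq2h-2$ in the first two cases and $y\geq h\log3-2$ in the third.

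The stabilizer $H$ of $\theta$ in $P$ preserves the $\theta$-eigenspace of $R$, whose dimension is at most $2^{z-y}$. In particular, $y\leq z$. The logarithm of the index of $H$ is at most $y^2/4+O(y)$ in the first two cases and $y^2/(2\log3)+O(y)$ in the third. This finishes the proof if $y\geq z/2$. If $y<z/2$, we use the subgroup in~(\ref{eqn:sylow}) instead. It preserves a line, and the right-hand side of~(\ref{eqn:sylow}) is at most $y^2/\log3+O(z)\leq z^2/4+O(z)$.\qed
\end{pf}

We can now prove Theorem~\ref{thm:lines}.
\begin{pf}
Let $\gamma=\max\{\gamma_1,3\}$. We prove both parts by induction on $\dim U$, the case $\dim U=1$ being trivial.

For (ii), Lemma~\ref{lem:heis} covers the elementary abelian case. Let $N$ be quasisimple and $S=N/Z(N)$. By Schur's lemma, the subgroup of ${\rm PGL}(U)$ generated by the images of $G$ and $N$ embeds in $\Aut(N)\leq\Aut(S)$. So $\ell(G,U)\leq|\Out(S)|\,\ell(N,U)$. Apply (i) to the subspace given by Lemma~\ref{lem:simple}. Then
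$$\log\ell(G,U)\leq0.45y^2+\gamma y+\Phi(z-y)\leq\Phi(z)-0.05y^2\leq\Phi(z)-z^2/80.$$

For (i), replace $G$ by the preimage in $\SL(U)$ of its projective image. If $U$ is reducible, apply induction to a submodule. If $U$ is irreducible and $G$ permutes $r\geq2$ direct summands, apply induction to the stabilizer of one summand. This gives $\log\ell(G,U)\leq\log r+\Phi(z-\log r)\leq\Phi(z)$.

So let $U$ be primitive, and let $N/Z(G)$ be a minimal normal subgroup of $G/Z(G)$. As $N$ is homogeneous and not scalar, its irreducible constituent has dimension at least $2$. Observe that
\begin{equation}\label{eqn:super}
\Phi(z_1+\cdots+z_r)-\sum_{j=1}^r\Phi(z_j)=\sum_{i<j}z_iz_j\geq\binom r2\geq\log r!\qquad\text{if all }z_j\geq1.
\end{equation}
If $N$ is reducible, then Lemma~\ref{lem:tensor} with $N_1=N$ gives two factors of dimension at least $2$, and induction and~(\ref{eqn:super}) finish the proof. If $N$ is irreducible, then $Z(N)=Z(G)$. When $N/Z(N)$ is abelian, Lemma~\ref{lem:heis} applies. Otherwise $N=Z(G)N_1\cdots N_r$, where the $N_j$ are commuting quasisimple groups that $G$ permutes. For $r=1$ use (ii). For $r\geq2$ use Lemma~\ref{lem:tensor}, induction, and~(\ref{eqn:super}).\qed
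\end{pf}

\section{Short orbits of rational vectors}\label{sec:rational}
In this section, $V$ is a rational space of dimension $m$ with $2^a\leq m<2^{a+1}$, and $G\leq\GL(V)$ is finite. We prove the following theorem and deduce Theorem~\ref{thm:main} from it.

\begin{thm}\label{thm:primitive}
If $a$ is sufficiently large and $V$ is irreducible and primitive over $\QQ$, then some non-zero vector of $V$ has an orbit of length at most $\kappa_a$.
\end{thm}

First, we pass from complex lines to rational vectors at a polynomial cost.

\begin{lem}\label{lem:descent}
If a subgroup of $G$ preserves a line of $V\otimes\CC$, then it induces a cyclic group of order at most $2m^2$ on that line. Some non-zero vector of $V$ has an orbit of length at most $2m^2\ell(G,V\otimes\CC)$.
\end{lem}
\begin{pf}
If the induced group has order $o$, then some rational $m\times m$ matrix has a primitive $o$th root of unity as an eigenvalue. So $\sqrt{o/2}\leq\varphi(o)\leq m$, where $\varphi$ is Euler's function. The kernel of the action on the line fixes a non-zero complex vector, and hence a non-zero rational vector. Apply this to the stabilizer of a line in a shortest orbit.\qed
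\end{pf}

This cost is too high when $G$ is close to a Clifford group. The next lemma treats that case exactly. Its use of maximal orders follows the approach to rational matrix groups in~\cite{NP}.

\begin{lem}\label{lem:exact}
Fix $K$, and let $a$ be sufficiently large in terms of $K$. Suppose that $G$ has a normal Pauli subgroup $N$ of width $b$ with $2^b\geq m/2^K$. Then some non-zero vector of $V$ has an orbit of length at most $\kappa_a$.
\end{lem}
\begin{pf}
For $T\in\TT(N)$, let $H_T$ be the group induced by $N_G(T)$ on $V^T$. Then
\begin{equation}\label{eqn:fibre}
|G\vv|\leq|G:N_G(T)|\,|H_T\vv|\leq|\TT(N)|\,|H_T\vv|\qquad\text{for }\vv\in V^T.
\end{equation}
The group $D=C_N(T)/T$ acts faithfully on $V^T$, since its only involution acts as $-\I$, and it is normal in $H_T$. In the three cases of Lemma~\ref{lem:pauli}, $D$ spans the division algebra $\QQ$, $\QQ(i)$, or the rational quaternions. Let $e$ be the dimension of $V^T$ over this algebra. Then $m=e2^{a'}$, where $a'=b$ in the first case and $a'=b+1$ in the others.

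Suppose that $e\geq2$. Then $a'\leq a-1$ and $|\TT(N)|\leq\kappa_{a-1}$. Since $\dim V^T\leq2^{K+1}$, the order of $H_T$ is bounded in terms of $K$. As $\kappa_a/\kappa_{a-1}=2^a+2$, inequality~(\ref{eqn:fibre}) gives the result. So assume that $e=1$, and thus $a'=a$.

In the second and third cases, let $\mathcal{O}$ be the ring of Gaussian or Hurwitz integers in the algebra. The group $H_T$ normalizes $D$, so it normalizes $\mathcal{O}$. Hence the $\mathcal{O}$-span of a non-zero $H_T$-orbit is an $H_T$-invariant lattice. Left ideals of $\mathcal{O}$ are principal, so this lattice is $\mathcal{O}\vv$ for some $\vv$. An $H_T$-invariant positive definite form is $D$-invariant, and hence proportional to $\omega\vv\mapsto|\omega|^2$. Thus $H_T$ permutes the $4$ or $24$ vectors $\omega\vv$ with $\omega$ a unit of $\mathcal{O}$. Lemma~\ref{lem:pauli} and~(\ref{eqn:fibre}) now give $|G\vv|\leq\kappa_a$.

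In the first case, $V$ has the same character as the standard module of $E_a$, so we may assume that $V=\QQ^{2^a}$ and $N=E_a$. This module is absolutely irreducible, so a $G$-invariant inner product is a multiple of the standard one. Both $\e_0$ and $\e_0+\e_u$, for $u\neq0$, span lines of the form $V^T$. Their squared lengths are $1$ and $2$, so no rational orthogonal matrix sends one of these lines to the other. Hence $G$ is not transitive on $\TT(N)$, and some $T$ has $|G:N_G(T)|\leq\kappa_a/2$. Since $H_T=\{\pm1\}$, the first inequality in~(\ref{eqn:fibre}) finishes the proof.\qed
\end{pf}

Next, we prove Theorem~\ref{thm:primitive} by using two standard results from~\cite{Aschbacher}. First, the generalized Fitting subgroup $F^*(G)$ is the product of the pairwise commuting groups $O_p(G)$ and the components of $G$, and it contains its own centralizer. Second, by a theorem of P.~Hall, a finite $p$-group whose characteristic abelian subgroups are all cyclic is a central product $E\circ Y$. Here $E$ is trivial or extraspecial, and $Y$ is cyclic, or $p=2$ and $Y$ is dihedral, semidihedral, or generalized quaternion of order at least $16$.

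\begin{pf}
Let $z=\log m$ and $\ell=\ell(G,V\otimes\CC)$. We have $\log\kappa_a\geq a(a+1)/2\geq z^2/2-z$. So by Lemma~\ref{lem:descent}, we are done if
\begin{equation}\label{eqn:goal}
\log\ell\leq z^2/2-4z.
\end{equation}
Each normal subgroup of $G$ is homogeneous on $V$. Its complex irreducible constituents are therefore Galois conjugate, and so each of them is faithful. In particular, abelian normal subgroups of $G$ are cyclic, and Hall's theorem applies to each $O_p(G)$.

Let $N_1,\ldots,N_r$ be the components of $G$ together with the non-abelian groups $O_p(G)$. Apply Lemma~\ref{lem:tensor} to them, and put $z_j=\log\dim U_j$ and $\xi=\max_{j\leq r+1}z_j$. Then $\sum_jz_j\leq z$, and faithfulness gives $z_j\geq1$ for $j\leq r$. Hence $r\leq z$ and $r-1\leq z-\xi$, so that $\log r!\leq(z-\xi)\log z$. Since $\nu\leq m$,
\begin{equation}\label{eqn:split}
\log\ell\leq z+(z-\xi)\log z+\sum_{j=1}^{r+1}\log\ell(G_0,U_j).
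\end{equation}
Let $K=4(\gamma+5)$. By Theorem~\ref{thm:lines}(i), the last sum is at most $\xi z/2+\gamma z$. As $\log z\leq z/4$ for $z\geq16$, we get
$$\log\ell\leq z^2/2-(z-\xi)z/4+(\gamma+1)z.$$
This implies~(\ref{eqn:goal}) if $\xi\leq z-K$. So assume that $z_j>z-K$ for some $j$. There are three cases.

{\em Case 1: $j=r+1$.} The abelian groups $O_p(G)$ are central in $F^*(G)$. So $F^*(G)$ has a faithful constituent of dimension $2^{z_1+\cdots+z_r}<2^K$. By Jordan's theorem, it has an abelian subgroup of bounded index. By Lemma~\ref{lem:descent}, this subgroup embeds in a product of fewer than $2^K$ cyclic groups of order at most $2m^2$. Thus $F^*(G)$ has order $m^{O(1)}$ and a bounded number of generators. Then $|G|\leq|F^*(G)|\,|\Aut(F^*(G))|\leq m^{O(1)}$, which is less than $\kappa_a$ for large $a$.

{\em Case 2: $N_j$ is a component, or $N_j=O_p(G)$ with $p$ odd.} In the latter situation, $N_j/Z(N_j)$ is elementary abelian by Hall's theorem. So Theorem~\ref{thm:lines}(ii) applies to $U_j$, and~(\ref{eqn:split}) gives $\log\ell\leq z^2/2-(z-K)^2/80+O(z)$. This implies~(\ref{eqn:goal}) for large $a$.

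{\em Case 3: $N_j=O_2(G)$.} Write $N_j=E\circ Y$ as in Hall's theorem. Irreducible representations of $Y$ have degree at most $2$. So $E$ is extraspecial of order $2^{1+2b}$ with $2^b>m/2^{K+1}$. We find a characteristic subgroup $N$ of $N_j$ as follows. If $|Y|\leq2$, take $N=N_j=E$. If $Y$ is cyclic of order at least $4$, the elements of order dividing $4$ form $N=E\circ Z_4$. Otherwise, the centralizer of the set of squares of $N_j$ is $E\circ Z_{|Y|/2}$, and its elements of order dividing $4$ form $N=E\circ Z_4$. In each situation $N$ is normal in $G$, and its central involution is $-\I$ by homogeneity. So $N$ is a Pauli group, and Lemma~\ref{lem:exact} applies.\qed
\end{pf}

Finally, we prove Theorem~\ref{thm:main}.
\begin{pf}
The inequality $\rho(m)\geq\kappa_a+\rho(m-2^a)$ follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:groups}.

For the reverse inequality, let $\pi(d)$ be the least number such that every finite irreducible primitive subgroup of $\GL_d(\QQ)$ has a non-zero orbit of length at most $\pi(d)$. Then $\pi(d)\leq\rho(d)$. Split $V$ into irreducible submodules. In each of them, choose a decomposition into subspaces permuted by $G$ with as many summands as possible, say $r$ summands of dimension $d$. The stabilizer of a summand is irreducible and primitive on it. So the submodule contains a non-zero orbit of length at most $r\pi(d)$, and this orbit spans it. Hence
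$$\sigma(G,V)\leq\sum_i\pi(m_i)\qquad\text{for some partition }m=m_1+m_2+\cdots,\quad m_1\geq m_2\geq\cdots.$$
If $m_1\geq2^a$, then $\pi(m_1)\leq\kappa_a$ by Theorem~\ref{thm:primitive}. By Lemma~\ref{lem:groups}, the other terms add up to at most $\rho(m-m_1)\leq\rho(m-2^a)$.

Suppose that $m_1<2^a$. The sequence $\kappa_j/2^j$ increases to infinity, and Theorem~\ref{thm:primitive} covers all but finitely many dimensions. So for large $a$, $\pi(d)/d\leq\kappa_{a-1}/2^{a-1}$ for all $d<2^a$. The sum is then at most $4\kappa_{a-1}<\kappa_a$.

By Lemma~\ref{lem:groups}, this proves the recursion. Iterating it gives the formula in terms of the binary expansion, and $\log\kappa_a=a^2/2+O(a)$ gives the last estimate.\qed
\end{pf}

\begin{rem}\label{rem:leech}
Theorem~\ref{thm:main} fails for $a=5$. In the action of the Conway group $2.{\rm Co}_1$ on $\QQ^{24}$, the stabilizer of a non-zero vector maps isomorphically onto a proper subgroup of ${\rm Co}_1$. Such a subgroup has index at least $98280$~\cite{Atlas}. Hence $\rho(32)\geq\rho(24)\geq196560>\kappa_5$.
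\end{rem}

\section{The smallest symmetric formulations of an OA defining LP}\label{sec:OA}
Let $\Sigma$ be a set of $s\geq2$ symbols. The LP relaxation for orthogonal arrays OA$(N,k,s,t)$ has a non-negative variable for each element of $\Sigma^k$ and a constant objective value. For each choice of $t$ columns and of a symbol in each of them, it requires the matching variables to add up to $N/s^t$. We omit upper bounds on the variables, which play no role here. These $s^t\binom kt$ {\em marginal equalities} display the group $\Giso\cong S_s\wr S_k$ of isomorphism operations. For $\Sigma=\{-1,1\}$, let $R_i$ multiply each column other than the $i$th by the $i$th column. The $R_i$ and $G^{\rm iso}(k,2)$ generate the group $G(k)^{\rm OD}$, which consists of symmetries when $t$ is even~\cite{GBR}.

Define $\mu_j$ and $j_0$ by
$$\begin{array}{c|cccc}
&s=2&s=3&s=4&s\geq5\\ \hline
\mu_j&2&3\cdot2^{j-1}&\min\{4^j,2\cdot3^j\}&s^j\\
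j_0&1&1&\min\{t,2\}&t
\end{array}$$

\begin{thm}\label{thm:OA}
Fix $s\geq2$ and $t\geq1$, and let $k$ be sufficiently large. The least number of equalities in a formulation of the OA defining LP that displays $\Giso$ is
$$\sum_{j=j_0}^t\mu_j\binom kj.$$
For $s=2$ and even $t$, this is also the least number that displays $G(k)^{\rm OD}$.
\end{thm}

Identify $\Sigma$ with an abelian group, chosen to be elementary abelian if $s\leq4$. Regard the rows of a formulation as functions on $\Sigma^k$. The complexified row space is $V_0\oplus\cdots\oplus V_t$, where $V_j$ is spanned by the characters that are non-trivial in exactly $j$ coordinates. We need the following lemma.

\begin{lem}\label{lem:local}
Let $j\geq1$, and let $f$ be a function on $\Sigma^j$ that depends on every coordinate. Then $f$ has at least $\mu_j$ images under $S_s^j$. If $s\leq3$, or if $s=4$ and $j\geq3$, then equality implies $f\in V_0\oplus V_j$.
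\end{lem}
\begin{pf}
Let $s\leq4$, so that $S_s=\Sigma\rtimes\Aut(\Sigma)$. Let $W$ be the group generated by the characters in the Fourier expansion of $f$, written additively. Its projection $W^{(i)}$ to each coordinate $i$ is non-zero. Let $P$ be the stabilizer of $W$ in $\Aut(\Sigma)^j$. The function $f$ has $|W|$ translates, all with the same $W$. So it has at least $|W|\,|\Aut(\Sigma)^j:P|$ images.

Let $W_i$ and $P_i$ be the projections to coordinate $i$ of the subgroups of $W$ and $P$ that are trivial in all earlier coordinates. Then
$$|W|\,|\Aut(\Sigma)^j:P|=\prod_{i=1}^je_i,\qquad\text{where }e_i=|W_i|\,|\Aut(\Sigma):P_i|.$$
The group $P_i$ preserves $W_i$. It acts trivially on $W^{(i)}/W_i$, because $gw-w$ vanishes in the coordinates where $g$ is trivial. Also, $W_1=W^{(1)}\neq0$.

For $s=2$, the product is $|W|\geq2$. For $s=3$, we have $e_i\geq3$ if $W_i\neq0$ and $e_i=2$ otherwise. For $s=4$, $e_i$ is at least $4$, $6$, or $3$ according as $|W_i|$ is $4$, $2$, or $1$, and $e_i=6$ if $|W_i|=1$ and $|W^{(i)}|=4$. So the product is at least $4^j$ if all $|W^{(i)}|=4$. Otherwise, order the coordinates so that $|W^{(1)}|=2$, and the product is at least $6\cdot3^{j-1}$. In each of the stated equality cases, $W$ has prime order. All its non-zero elements are then non-trivial in every coordinate, so $f\in V_0\oplus V_j$.

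Let $s\geq5$, and let $H$ be the stabilizer of $f$ in $A_s^j$. It contains none of the $j$ direct factors. Let $J$ be the set of coordinates where $H$ projects onto a proper subgroup of $A_s$, let $J'$ be its complement, and let $H_J$ and $H_{J'}$ be the corresponding projections. Then $H_J$ has index at least $s^{|J|}$ and has no composition factor $A_s$. By Scott's lemma~\cite{Scott}, the subdirect product $H_{J'}$ is a direct product of diagonal copies of $A_s$, one for each block of a partition of $J'$. So $H_J$ and $H_{J'}$ have no common non-trivial quotient, and $H=H_J\times H_{J'}$ by Goursat's lemma. Hence each block has at least two elements, and $H_{J'}$ has index at least $|A_s|^{|J'|/2}\geq s^{|J'|}$.\qed
\end{pf}

Now we prove Theorem~\ref{thm:OA}.
\begin{pf}
We first construct invariant spanning sets of the stated size. For $s\geq5$, and for $s=4$ with $t\leq2$, use the marginal equalities. In the other cases, $s$ is a power of a prime $p$. Take the indicator functions of the $p$ cosets of the kernel of each character in $V_j$. These $\frac p{p-1}(s-1)^j\binom kj$ functions form an invariant set that spans $V_0\oplus V_j$. For $s\leq3$, use these sets for $1\leq j\leq t$. For $s=4$, use them for $3\leq j\leq t$, together with the $16\binom k2$ marginal equalities on two columns.

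For $s=2$, the functions are $(1\pm\chi_J)/2$, where $\chi_J$ is the product of the columns in $J$ and $1\leq|J|\leq t$. The operation $R_i$ sends $\chi_J$ to $\chi_{J\cup\{i\}}$ if $|J|$ is odd and to $\chi_{J\setminus\{i\}}$ if $|J|$ is even. So it permutes these functions when $t$ is even.

For the lower bound, let $X$ be a smallest $\Giso$-invariant spanning set, so that $|X|\leq s^t\binom kt$. Suppose that $f\in X$ depends on exactly $d$ columns. Its Fourier expansion contains a sequence of at least $d/t$ characters, each involving a column that the earlier ones do not. These generate a group of order at least $2^{d/t}$, so $f$ has at least that many translates. Hence $|X|\geq\binom kd2^{d/t}$. For large $k$, this forces $d\leq t$. Therefore
$$|X|=\sum_{j=0}^tw_j\binom kj,$$
where $w_j$ is the number of members of $X$ that depend on exactly the first $j$ columns.

Let $j_0\leq j\leq t$, and suppose that $w_i=\mu_i$ for $j<i\leq t$. By Lemma~\ref{lem:local}, the members of $X$ that depend on more than $j$ columns have no component in $V_j$. Neither do those that depend on fewer than $j$ columns. Since $X$ spans, $w_j>0$, and so $w_j\geq\mu_j$ by Lemma~\ref{lem:local}. Thus either $w_j=\mu_j$ for all $j_0\leq j\leq t$, or $w_j>\mu_j$ at the largest $j$ where they differ. In the second case, the surplus is at least $\binom kj$, which exceeds $\sum_{j_0\leq i<j}\mu_i\binom ki$ for large $k$. The theorem follows from Lemma~\ref{lem:translate}.\qed
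\end{pf}

For large $k$, the marginal formulation is therefore a smallest one when $s\geq5$. For $s=2$, the doubled formulation in~\cite{GBR} has $1+2\sum_{j=1}^t\binom kj$ equalities, exactly one more than necessary. The number in Theorem~\ref{thm:OA} is always a lower bound for $\rho(L)$. It equals $\rho(L)$ whenever the displayed group is all of $\Glp$. This is proven in~\cite{AB} for $s=2$, $t\leq2$, and $k\geq4$, and the computations in~\cite{GBR} suggest it whenever $k\geq t+2$.

\section{Conclusion}\label{sec:conclusion}
We showed that all symmetries of a rational LP with $m$ independent equalities can be displayed with $m^{(1/2+o(1))\log m}$ equalities, however many variables it has. The worst case satisfies an exact recursion for large $m$, and it equals the Barnes--Wall kissing number when $m$ is a large power of $2$. In particular, no polynomial in $m$ suffices. The OA defining LPs are far from this worst case: for fixed $s$ and $t$, a constant multiple of the rank displays their isomorphism and OD-equivalence symmetries.

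We did not compute the threshold $a_0$ in Theorem~\ref{thm:main} or the values of $\rho(m)$ below it. Remark~\ref{rem:leech} shows that $a_0\geq6$, and explicit constants in Lemma~\ref{lem:simple} would be a first step towards the true value. Our proof also gives no efficient algorithm. We propose, as a future research project, to construct a short displaying formulation from $\A$ and generators of $\Glp$ in time polynomial in the sizes of the input and the output.

\end{document}
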